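# Global convergence of network model fitting for topological domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hi-C data, topologically associating domains (TADs) appear as dense contiguous communities in a network whose nodes are ordered along a chromosome. Wang et al. (2019) fit them with LP-OPT, which alternates between the domains and the background edge probability. They proved that its first step finds a fixed number of dense domains of linear size, provided the starting value is suitably close to the truth. We show that no condition on the starting value is needed. With high probability, every start leads to all the domains, exactly, within $O(\log n)$ iterations. The result allows sparse networks and up to order $n/\log n$ domains, and it requires neither a penalty nor a cap on the number of blocks. The constant in its signal condition cannot be improved by any estimator. In the original setting, and with the original cap, a bounded number of iterations suffices. After pruning, the background probability is estimated with error $O_P(n^{-1})$, compared with the earlier bound $O_P(n^{-1/2})$. The proof rests on a global contraction inequality for the background update.

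## 1. Introduction

The way a chromosome folds affects which genes can be reached by their regulatory elements. Hi-C experiments record this folding as a matrix of contacts between positions (Lieberman-Aiden et al., 2009). Such matrices show stretches of frequent internal contact, called topologically associating domains (TADs; Dixon et al., 2012). Locating them is a community detection problem in which every community is an interval.

Lévy-Leduc et al. (2014) treated the problem as the segmentation of a block diagonal matrix, and estimated the background level from a corner of the matrix. For a fixed number of blocks and i.i.d. sub-Gaussian noise, Brault et al. (2017) analyzed this unpenalized method with a minimum block length. They showed that it estimates the number of blocks consistently and the boundaries to within $o_P(n)$, where $n$ is the number of positions.

The work closest to ours is Wang et al. (2019). They proposed a Bernoulli network model and a coordinate ascent algorithm, LP-OPT, that learns the background probability together with the domains. Their main theorem assumes fixed edge probabilities and a fixed number of TADs of linear size. It also assumes that the starting value lies between the background probability and the weakest TAD probability, and that it satisfies a family of inequalities involving the unknown parameters. The first step then returns the TADs and the regions between them, and the next background estimate has error $O_P(n^{-1/2})$. The theorem does not cover other starting values or later iterations, and a growing number of domains was left open.

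Conditions on the start are common for likelihood methods on networks, and they can be essential. Coordinate ascent for the mean field approximation to a block model is optimal from a good start (Zhang and Zhou, 2020), but fails from random starts when the parameters are unknown (Sarkar et al., 2021). In one-dimensional segmentation, an unknown common background has been handled by a separate optimization over its value (Zhao and Yau, 2021) or by sequential updating (Juodakis and Marsland, 2020).

In this paper we prove that LP-OPT converges globally. Our contributions are as follows. i) We remove both assumptions on the starting value, and show that the algorithm has no spurious fixed points. ii) We bound the number of iterations by $O(\log n)$ in general, and by a constant in the setting of Wang et al. iii) We allow a growing number of TADs, unequal sizes and vanishing edge probabilities. iv) We show that the signal condition has the optimal constant. v) We show that a pruning step yields exactly the true TADs and the oracle estimate of the background.

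Section 2 gives the model, the algorithm and the theorems. Section 3 works out their consequences in specific regimes, and Section 4 discusses what remains open. The proofs are in Appendix A.

## 2. Methods

As in the theorem of Wang et al. (2019), we consider one level of TADs and allow every position to be a boundary.

### 2.1 Model description

The TADs are disjoint intervals $T_1,\dots,T_{K^*}$ of $\{1,\dots,n\}$, with sizes $n_k^*$. The remaining positions form $G^*\le K^*+1$ maximal intervals, called gaps. A *segment* is a TAD or a gap.

For an interval $I$, let $\langle I\rangle$ be the set of unordered pairs of distinct positions in $I$. We observe independent variables $A_e\sim\mathrm{Bernoulli}(P_e)$, one for each pair $e$. Here $P_e=\alpha_k^*$ on $\langle T_k\rangle$, and $P_e=\beta^*$ on all other pairs, which we call *background pairs*. All parameters are unknown and may depend on $n$.

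Write $KL(p\|q)$ for the Bernoulli divergence. The strength of $T_k$ is measured by the Chernoff information
$$H_k=\max_{0\le\lambda\le1}\,-\log\left\{(\beta^*)^\lambda(\alpha_k^*)^{1-\lambda}+(1-\beta^*)^\lambda(1-\alpha_k^*)^{1-\lambda}\right\}.$$

### 2.2 Parameter estimation

A *configuration* $X$ is a partition of the positions into intervals, called blocks. Positions outside all candidate TADs are singletons. Let $\mathcal X_K$ be the set of configurations with at most $K$ non-singleton blocks, where $K=\infty$ is allowed. Let $U(X)$ be the set of pairs whose positions lie in different blocks.

Write $\bar A_R$ for the average of $A$ over a set $R$ of pairs, and put $\hat\alpha_I=\bar A_{\langle I\rangle}$. Up to a term free of $X$, the log likelihood maximized over the block probabilities is
$$l(X,\beta)=\sum_{I\in X}g_\beta(I),\qquad g_\beta(I)=|\langle I\rangle|\,KL(\hat\alpha_I\|\beta),$$
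where singletons contribute zero. From a starting value $\beta^{(0)}$, LP-OPT repeats two steps.

1. Choose $X^{(t)}$ to maximize $l(X,\beta^{(t-1)})$ over $\mathcal X_K$, breaking ties arbitrarily.
2. Set $\beta^{(t)}=\bar A_{U(X^{(t)})}$.

If $X^{(t)}$ is the *trivial* configuration with a single block, step 2 is undefined, and we let $\beta^{(t)}$ be the average over all pairs. We will see that, with high probability, the iterates stay in $(0,1)$.

Wang et al. implement step 1 by a linear program and state their theorem for the exact maximizer. We also study the exact maximizer. Dynamic programming finds it in $O(Kn^2)$ operations, or $O(n^2)$ when $K=\infty$.

### 2.3 Theoretical guarantees

Step 2 picks up signal from the TADs through the pairs in $U(X)\cap\langle T_k\rangle$. Their numbers obey a constraint that follows from concavity of the Gini index.

**Lemma 2.1.** *For every configuration $X$, the numbers $u_k=|U(X)\cap\langle T_k\rangle|$ satisfy $\sum_k u_k/n_k^*\le|U(X)|/n$.*

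*Proof.* Summing over all segments $S$ and applying Cauchy–Schwarz,
$$\sum_k\frac{2u_k}{n_k^*}\le n-\sum_{I\in X}\sum_S\frac{|I\cap S|^2}{|S|}\le n-\sum_{I\in X}\frac{|I|^2}{n}=\frac{2|U(X)|}{n}.\qquad\square$$

Our assumptions concern the model only.

**Assumption 2.2.** There is a constant $c_0\in(0,1)$ such that, for all $k$:

- (a) $\beta^*<\alpha_k^*\le\min\{\beta^*/c_0,\,1-c_0\}$;
- (b) $n_k^*\le(1-c_0)n$, and $\sum_j n_j^*\ge c_0n$;
- (c) $(n_k^*)^2H_k\ge c_0(\log n)^2$.

**Assumption 2.3.** For some fixed $\varepsilon_0\in(0,1)$, $\ \sum_k\exp\{-(1-\varepsilon_0)n_k^*H_k\}\to0$.

**Theorem 2.4.** *Under Assumptions 2.2 and 2.3 there are constants $C,\delta_0>0$, depending only on $c_0$, such that the following holds with probability tending to one. Simultaneously for every $\beta^{(0)}\in(0,1)$, every $K\ge2(K^*+G^*)$ and every $t\ge C\log n$,*
$$T_1,\dots,T_{K^*}\text{ are blocks of }X^{(t)},\qquad|\beta^{(t)}-\beta^*|\le C\,\frac{\sqrt{\beta^*\log n}}{n}.\tag{2.1}$$
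*If $|\beta^{(0)}-\beta^*|\le\delta_0\min_k(n_k^*/n)(\alpha_k^*-\beta^*)$, the same holds for every $K\ge K^*$.*

In the setting of Wang et al., neither the factor two nor the logarithmic number of iterations is needed.

**Theorem 2.5.** *Let $K^*$ and $0<\beta^*<\alpha_k^*<1$ be fixed, and let $n_k^*/n\to p_k\in(0,1)$. There is a constant $t_0$ such that, with probability tending to one, (2.1) holds simultaneously for every $\beta^{(0)}\in(0,1)$, every $K\ge K^*+G^*$ and every $t\ge t_0$.*

The constant in the exponent of Assumption 2.3 is optimal.

**Proposition 2.6.** *Suppose Assumption 2.2 holds, and fix $\varepsilon>0$. Consider the $2^{K^*}$ models in which each $T_k$ either keeps or loses its first position. For any estimator, even one that knows the edge probabilities, there is one of these models under which the probability of recovering all TADs is at most*
$$\exp\Big[-c\sum_k\exp\{-(1+\varepsilon)n_k^*H_k\}\Big],$$
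*where $c>0$ depends only on $c_0$ and $\varepsilon$.*

The proofs are in Appendix A. We make three remarks.

1. The statements are uniform in $\beta^{(0)}$, so the start may depend on the data. In particular, for $K\ge2(K^*+G^*)$, every fixed point of the algorithm satisfies (2.1). This includes the joint maximum likelihood estimate.
2. The main step is the inequality
$$|\beta^{(t+1)}-\beta^*|\le(1-c_0^2/5)\,|\beta^{(t)}-\beta^*|+\text{noise}$$
of Lemma A.4. It holds even when $\beta^{(t)}$ exceeds some of the $\alpha_k^*$ and step 1 cuts through many TADs.
3. If $c_0$ is known, the corner estimate of Lévy-Leduc et al. (2014) averages order $n^2$ background pairs. With high probability it satisfies the condition in the last sentence of Theorem 2.4.

### 2.4 Post-processing

Besides the TADs, $X^{(t)}$ may contain blocks inside the gaps. We keep a block $I$ only if $g_{\beta^{(t)}}(I)>(\log n)^{3/2}$. Let $\tilde\beta$ be the average of $A$ over the pairs outside the retained blocks.

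**Corollary 2.7.** *In the situation of Theorem 2.4 or 2.5, the retained blocks are exactly $T_1,\dots,T_{K^*}$ with probability tending to one. If $N_0\asymp n^2$ is the number of background pairs, then*
$$\sqrt{\frac{N_0}{\beta^*(1-\beta^*)}}\,(\tilde\beta-\beta^*)\ \xrightarrow{d}\ N(0,1).$$

## 3. Results

We illustrate the theorems for $K^*$ TADs with common size $m$, probability $\alpha^*$ and Chernoff information $H$. We assume parts (a) and (b) of Assumption 2.2.

### 3.1 Admissible starting values

Suppose the probabilities and $K^*\ge2$ are fixed, and the TADs cover all positions. The conditions of Wang et al. then require
$$\beta^*<\beta^{(0)}<\alpha^*,\qquad (K^*-1)\,KL(\beta^*\|\beta^{(0)})<KL(\alpha^*\|\beta^{(0)}).$$
By Pinsker's inequality, this confines the start to an interval of length $O((K^*)^{-1/2})$ on one side of the unknown $\beta^*$. Theorem 2.5 replaces this interval by $(0,1)$.

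### 3.2 Many domains and sparse networks

Let $K^*\to\infty$, and take $K=\infty$. If $mH\ge(1+\varepsilon)\log K^*$, then LP-OPT with pruning recovers the TADs exactly from every start. If $mH\le(1-\varepsilon)\log K^*$, the worst-case success probability in Proposition 2.6 tends to zero for every estimator.

Assumption 2.2(c) is automatic above this threshold. This is clear if $m\ge\sqrt n$. Otherwise $K^*\ge c_0\sqrt n$, so $mH\gtrsim\log n$, and $m\gtrsim\log n$ because $H$ is bounded. For fixed probabilities the theorem therefore covers order $n/\log n$ domains.

If $K^*$ is bounded, the necessary and sufficient condition is $mH\to\infty$. For a fixed ratio $\alpha^*/\beta^*>1$, this says that the average degree diverges, at any rate. The exchangeable two-block model, by contrast, needs logarithmic degree (Abbe et al., 2016).

## 4. Discussion

Wang et al. (2019) reported that LP-OPT converged within a few iterations in their experiments. Our results explain this within their model, and show that the unpenalized algorithm reaches the statistical limit for exact recovery without a careful start.

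Two questions remain open. For growing $K^*$ and an arbitrary start, we do not know whether $K\ge K^*+G^*$ is enough. We have also kept the single-level, piecewise constant model of the original theorem. Nested TADs and the decay of contacts with distance would need further arguments.

## Appendix A. Proofs

We compare an optimal configuration with local modifications of it, as is usual in change-point analysis (see, e.g., Verzelen et al., 2023).

Constants, including those in $\lesssim$ and $\asymp$, depend only on $c_0$. In the setting of Theorem 2.5 they may depend on its fixed parameters. We take $n$ large, and all $o(\cdot)$ terms are deterministic and uniform.

### A.1 Notation and concentration

Write $\rho=\beta^*$ and $M=K^*+G^*$. For a TAD $T$, write $n_T,\alpha_T,H_T,u_T$ for the quantities previously indexed by $k$, and put $\Delta_T=\alpha_T-\rho$. Given $\beta$, put $b=|\beta-\rho|$.

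For $p,q$ in $\mathcal J=[\rho/2,\ \min\{2\rho/c_0,1-c_0/2\}]$,
$$KL(p\|q)\asymp(p-q)^2/\rho,\qquad|\operatorname{logit}p-\operatorname{logit}q|\lesssim|p-q|/\rho.\tag{A.1}$$
Let $\lambda_T$ attain the maximum defining $H_T$. Taking $\lambda=1/2$ gives $H_T\gtrsim\Delta_T^2/\rho$, and Jensen's inequality gives $H_T\le(1-\lambda_T)KL(\rho\|\alpha_T)$. Hence $H_T\asymp\Delta_T^2/\rho\lesssim\rho$, and $\lambda_T\le\bar\lambda$ for a constant $\bar\lambda\in(0,1)$.

Set
$$h=\min_Tn_TH_T,\quad W=\min_Tn_T^2H_T,\quad\zeta=\min\{\sqrt h,\log n\},\quad\Lambda_D=\zeta+\log D.$$
Assumption 2.3 gives $h\to\infty$. So $\zeta\to\infty$, $\zeta=o(h)$ and $\zeta=o(n\rho)$.

For a set $R$ of pairs define
$$\xi(R)=\sum_{e\in R}(A_e-P_e),\qquad z(R)=|R|\,KL(\bar A_R\|\bar P_R),$$
$$\ell_R(\theta)=\sum_{e\in R}\{A_e\log\theta+(1-A_e)\log(1-\theta)\}.$$
All three are zero for empty $R$. The full log likelihood is
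$$\mathcal L(X,\beta)=\sum_{I\in X}\ell_{\langle I\rangle}(\hat\alpha_I)+\ell_{U(X)}(\beta),$$
which differs from $l(X,\beta)$ by a term free of $X$.

By Theorem 1 of Hoeffding (1963), $\mathbb P(z(R)\ge v)\le2\exp(-v)$. Hence $\mathbb E\exp(\lambda z(R))\le(1+\lambda)/(1-\lambda)$ for $0\le\lambda<1$. Since $KL(p\|q)\ge(p-q)^2/(2\max\{p,q\})$,
$$|\xi(R)|\lesssim\sqrt{\rho|R|z(R)}+z(R).\tag{A.2}$$

Suppose that $P_e=p$ throughout $R$. Then
$$\ell_R(p)-\ell_R(\theta)=|R|KL(p\|\theta)+\xi(R)(\operatorname{logit}p-\operatorname{logit}\theta).$$
By (A.1) and (A.2), for $\theta\in\mathcal J$ and $0<\eta<1$,
$$\big|\ell_R(p)-\ell_R(\theta)-|R|KL(p\|\theta)\big|\le\eta|R|KL(p\|\theta)+Cz(R)/\eta.\tag{A.3}$$
Also, if $\theta'$ is the projection of $\theta\in[0,1]$ onto an interval containing $p$, then
$$\ell_R(\theta)\le\ell_R(\theta')+z(R).\tag{A.4}$$
To see this, suppose $\theta<\theta'\le p$; the other case is symmetric. If $\bar A_R\ge\theta'$, then $\ell_R(\theta)\le\ell_R(\theta')$. Otherwise the difference is at most $|R|KL(\bar A_R\|\theta')\le z(R)$.

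The *cut* $u\in\{0,\dots,n\}$ lies between positions $u$ and $u+1$, and its *depth* is $\min\{u,n-u\}$. Let $D(X)$ be the greatest depth of a cut of $X$. If $D=D(X)$, all blocks except at most one, the *central* block, lie within the first $D$ or the last $D$ positions. Thus
$$nD/2\le|U(X)|\le2nD.$$

Let $d_T\ge1$ be the least depth of a cut interior to $T$. Let $\mathcal C_D$ consist of the cuts of depth at most $D$ and the ends of all TADs with $d_T\le D$. Then $|\mathcal C_D|\le2D+4$.

Up to four cuts from $\mathcal C_D$ divide the positions into intervals $J_i$. A union of sets $\langle J_i\rangle$ and $J_i\times J_j$, $i<j$, is called *$D$-simple*. Finally, let $B_D$ be the set of pairs at distance less than $s_D=\sqrt{\Lambda_D/\rho}$ that lie within the first $D$ or within the last $D$ positions.

**Lemma A.1.** *With probability tending to one, the following statements hold.*

1. *For $1\le D\le n/2$, we have $z(R)\lesssim\Lambda_D$ for every $D$-simple $R$ and for $R=B_D$.*
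2. *Let $\mathcal Q$ partition a TAD $T$ into intervals. For a union $V$ of consecutive parts, let $R_V$ be the set of pairs in $V$ separated by $\mathcal Q$. Then*
$$z(R_V)+\sum_{Q\in\mathcal Q}z(\langle Q\rangle)\lesssim\Lambda_{d_T}+|R_T|/n_T.$$
3. *For any $X$, divide $U(X)$ and each $\langle I\rangle$, $I\in X$, into cells by intersecting with each $\langle T\rangle$ and with the background pairs. The sum of $z$ over the cells is $O(n)$.*
4. *If $D=D(X)\ge1$, then $|\xi(U(X))|\lesssim\sqrt{\rho nD\Lambda_D}$.*

*Proof.* Part 1 is a union bound over $O(D^4)$ sets for each $D$.

For part 2, let the largest part have size $n_T-x$. Then $|R_T|\ge n_Tx/2$, there are at most $x+1$ parts, and there are at most $(x+1)^32^x$ choices of $(\mathcal Q,V)$. The summands are independent, so their sum exceeds $v$ with probability at most $3^{x+2}\exp(-v/2)$. Take $v=C(\Lambda_{d_T}+x)$ and sum, noting that at most two TADs share a value of $d_T$.

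Part 3 follows in the same way, since there are at most $2^n$ configurations, each with at most $3n+1$ nonempty cells.

We deduce part 4 from part 1 and (A.2). The pairs not contained in the central block form a $D$-simple set of size at most $2nD$, and $U(X)$ is this set with the other $\langle I\rangle$ removed. A noncentral block with $|I|>s_D$ has $|\xi(\langle I\rangle)|\lesssim|I|\sqrt{\rho\Lambda_D}$, and these blocks have total size at most $2D$. The smaller ones together contribute at most
$$\sum_{e\in B_D}(A_e+P_e)\lesssim\rho Ds_D+\Lambda_D=D\sqrt{\rho\Lambda_D}+\Lambda_D.$$
The claim follows because $\Lambda_D\lesssim\rho nD$. $\square$

From now on we work on this event. By part 4, and by part 1 for the trivial configuration, every output $\beta^+$ of step 2 lies within $\epsilon_n=C\sqrt{\rho\zeta/n}=o(\rho)$ of $[\rho,\max_T\alpha_T]$. In particular,
$$\beta^+\in\mathcal J\quad\text{and}\quad\beta^+\ge\rho-\epsilon_n.\tag{A.5}$$

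### A.2 Carving a block out of a TAD

Define
$$F_T(q,q')=\min_\theta\{q\,KL(\alpha_T\|\theta)+q'KL(\rho\|\theta)\},\qquad\chi(w)=\frac{w\operatorname{artanh}(1-w)}{1-w},$$
with $\chi(1)=1$. The minimizer is the weighted mean of $\alpha_T$ and $\rho$, so (A.1) gives $F_T(q,q')\gtrsim H_T\min\{q,q'\}$. The contraction needs a more precise bound.

**Lemma A.2.** *The function $\chi$ is increasing on $(0,1]$. For $x,a>0$ and $w=x/(x+a)$,*
$$F_T(x^2/2,\,ax)\ge ax\,KL\big(\rho\,\|\,\rho+\Delta_T\chi(w)\big).$$

*Proof.* Put $\Delta=\Delta_T$ and $\nu=x/(x+2a)=w/(2-w)$. Then $\chi(w)=\nu\log(1/\nu)/(1-\nu)$, which increases with $\nu$ and lies in $[\nu,1]$. The minimizer in $F_T$ is $\rho+\nu\Delta$.

Let $\mu(u)=1/\{(\rho+u)(1-\rho-u)\}$, and note that $u\mu(u)$ is increasing. We have
$$KL(\rho\|\rho+v)=\int_0^vu\mu(u)\,du,\qquad KL(\alpha_T\|\rho+v)=\int_v^\Delta(\Delta-u)\mu(u)\,du.$$
The difference of the two sides of the claim, divided by $ax$, is therefore
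$$\int_{\nu\Delta}^\Delta k(u)\,u\mu(u)\,du,\qquad k(u)=\frac{\nu(\Delta-u)}{(1-\nu)u}-\mathbf 1\{u\le\Delta\chi(w)\}.$$
On this range $k$ has integral zero. It is nonpositive up to $\Delta\chi(w)$ and nonnegative afterwards. Its integral against an increasing function is thus nonnegative. $\square$

Let $V$ be a union of consecutive pieces $I\cap T$, $I\in X$. *Carving* $V$ gives a configuration $X^V$ in which $V$ is a block, and each block $I$ meeting $V$ is replaced by the intervals that make up $I\setminus T$.

Such a block *overhangs* if $I\not\subset T$, and at most two do. For an overhanging block, let $E_I$ be the set of its pairs that are separated in $X^V$. These are background pairs.

**Lemma A.3.** *Let $\beta\in\mathcal J$, $0<\eta<1$ and $\max\{D(X),d_T\}\le D\le n/2$. Then*
$$\begin{aligned}l(X^V,\beta)-l(X,\beta)\ge{}&(1-\eta)|R_V|KL(\alpha_T\|\beta)-\frac C\eta\Big(\Lambda_D+\frac{u_T}{n_T}\Big)\\&+\sum_I\Big\{(1-\eta)F_T\big(|\langle I\cap T\rangle|,|E_I|\big)-(1+\eta)|E_I|KL(\rho\|\beta)\Big\},\end{aligned}\tag{A.6}$$
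*where the sum is over the overhanging blocks. If $b\le\Delta_T/2$ and $I_0$ is a block with the largest overlap with $T$, then*
$$l(X^T,\beta)-l(X,\beta)\ge c\,n_TH_T\min\{|I_0\triangle T|,n_T\}-C\Big(\log n+\frac{b^2}{\rho}\sum_I|E_I|\Big).\tag{A.7}$$

*Proof.* Bound $\mathcal L(X^V,\beta)$ from below by using the probability $\alpha_T$ on $V$ and the old value $\hat\alpha_I$ on what remains of each block $I$. On $R_V$, apply (A.3). A block $I\subset V$ contributes $-z(\langle I\rangle)$.

For an overhanging block, use (A.4) to replace $\hat\alpha_I$ by its projection onto $[\rho,\alpha_T]$, on both $\langle I\cap T\rangle$ and $E_I$. Apply (A.3) to these two terms and to $\ell_{E_I}(\rho)-\ell_{E_I}(\beta)$. The set $E_I$ is $D$-simple, so parts 1 and 2 of Lemma A.1 bound all the $z$ terms. This proves (A.6).

For (A.7), take $V=T$, $\eta=1/2$ and $D=\lfloor n/2\rfloor$. Then $KL(\alpha_T\|\beta)\gtrsim H_T$ and $u_T/n_T=o(u_TH_T)$. We always have $u_T\ge n_T|T\setminus I_0|/2$. If $|T\setminus I_0|\le n_T/2$ and $I_0$ overhangs, we also have
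$$\min\{|\langle I_0\cap T\rangle|,|E_{I_0}|\}\gtrsim n_T\min\{|I_0\setminus T|,n_T\}.$$
These two bounds give (A.7). $\square$

### A.3 Global contraction

Let $X$ maximize $l(\cdot,\beta)$ over $\mathcal X_K$, and let $\beta^+$ be the resulting update. Call $T$ *split* if $u_T>0$. A split TAD has $d_T\le D(X)$, and carving inside it adds at most one non-singleton block.

Let $\Phi$ be the maximum of zero and all the gains $l(X^V,\beta)-l(X,\beta)$ with $V$ inside a split TAD. It is zero when $K=\infty$.

**Lemma A.4.** *If $\beta$ satisfies (A.5) and $D=D(X)\ge1$, then, with $\kappa=1-c_0^2/5$,*
$$|\beta^+-\rho|\le\kappa b+C\sqrt{\frac{\rho(\Lambda_D+\Phi)}{nD}}.$$

*Proof.* Fix $\eta>0$ so small that $\gamma=1-4\eta$ satisfies $1-c_0^2/4\le\kappa\gamma(1-\eta)$.

Let $T$ be split. For a block $I$ meeting $T$, put $w_I=|I\cap T|/|I|$, and call $I$ *rich* for $T$ if
$$b\le\gamma\Delta_T\chi(w_I).$$
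Only the first and last of these blocks can have $w_I<1$, so the rich blocks are consecutive. Let $V$ be the union of their pieces in $T$.

*Few pairs are separated between rich blocks.* Suppose $V\ne\emptyset$. Then $b\le\gamma\Delta_T$, so $KL(\alpha_T\|\beta)\gtrsim H_T$.

Consider a rich overhanging block with $x$ positions in $T$ and $a$ positions outside. It overhangs on one side only, so $|E_I|=ax$. We have
$$F_T\big(\tbinom x2,ax\big)\ge(1-\eta)F_T(x^2/2,ax)-C.$$
For $x\ge1/\eta$ this follows from monotonicity and homogeneity of $F_T$. For $x<1/\eta$ it holds because $F_T(x^2/2,ax)\lesssim x^2$.

By convexity and richness,
$$KL(\rho\|\beta)\le(1+o(1))KL(\rho\|\rho+b)\le(1+o(1))\,\gamma\,KL\big(\rho\|\rho+\Delta_T\chi(w_I)\big).$$
The first inequality uses $b=o(\rho)$ when $\beta<\rho$. Since $(1+\eta)\gamma<(1-\eta)^2$, Lemma A.2 shows that each summand in (A.6) is at least $-C$. Thus
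$$\Phi\ge cH_T|R_V|-C(\Lambda_D+u_T/n_T).$$
As $n_TH_T\to\infty$, this gives
$$|R_V|\le\eta u_T+C(\Lambda_D+\Phi)/H_T,$$
which is also true if $V=\emptyset$.

Put $u_T'=u_T-|R_V|$, with $u_T'=0$ for unsplit TADs. The quantity $(1-\eta)u_T-u_T'$ is at most $u_T$ and at most $C(\Lambda_D+\Phi)/H_T$. It is therefore at most their geometric mean. Write $U=U(X)$. Lemma 2.1 and Cauchy–Schwarz give $\sum_T\sqrt{u_T}\le\sqrt{|U|}$. Using $\Delta_T\asymp\sqrt{\rho H_T}$, we obtain
$$(1-\eta)\sum_T\Delta_Tu_T\le\sum_T\Delta_Tu_T'+C\sqrt{\rho|U|(\Lambda_D+\Phi)}.\tag{A.8}$$

*The other separated pairs carry little signal.* The set $U$ is the disjoint union of the rectangles $I\times J$ over pairs of distinct blocks. At most one TAD meets both $I$ and $J$. Let $\omega_{IJ}$ be the fraction of $I\times J$ inside that TAD, namely $w_Iw_J$, or zero if there is no such TAD.

Suppose the TAD $T$ exists and $I$ or $J$ is not rich for it. With $\omega=\omega_{IJ}$, monotonicity of $\chi$ and the bound $\operatorname{artanh}y\ge y+y^3/3$ give
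$$\Delta_T\,\omega\le\frac b\gamma\cdot\frac{\omega}{\chi(\omega)}\le\frac b\gamma\Big(1-\frac{(1-\omega)^2}4\Big).$$
By Lemma 2.1, the average of $\omega_{IJ}$ with weights $|I||J|$ is
$$\sum_Tu_T/|U|\le\max_Tn_T/n\le1-c_0.$$
Jensen's inequality now yields
$$\sum_T\Delta_Tu_T'\le\frac b\gamma\Big(1-\frac{c_0^2}4\Big)|U|.\tag{A.9}$$
Finally, $\beta^+-\rho=\{\sum_T\Delta_Tu_T+\xi(U)\}/|U|$. Combine (A.8), (A.9) and part 4 of Lemma A.1. $\square$

**Lemma A.5.** *In Lemma A.4, if $K\ge2M$ then $\Phi\lesssim\Lambda_D$.*

*Proof.* If $X^V\in\mathcal X_K$, its gain is nonpositive. Otherwise it has $K+1$ non-singleton blocks, of which at most $M-1$ meet more than one segment. So some segment contains two of them, $I_1$ and $I_2$, with only singletons in between.

Merge these two blocks and the singletons between them into one block $I$. The result lies in $\mathcal X_K$. Use the true probability on $I$ and put $R=\langle I\rangle\setminus(\langle I_1\rangle\cup\langle I_2\rangle)$. The merge then loses at most $z(\langle I_1\rangle)+z(\langle I_2\rangle)+z(R)$. All cuts of $X^V$ belong to $\mathcal C_D$, so this is $O(\Lambda_D)$. The claim follows from the optimality of $X$. $\square$

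The noise term in Lemma A.4 is largest when one block covers almost all positions. The next lemma shows that the algorithm leaves such configurations.

**Lemma A.6.** *If $K\ge K^*$ and $b\lesssim\sqrt{\rho\zeta/n}$, then $D(X)>c_0n/8$.*

*Proof.* Let $\ell^*$ be the log likelihood at the truth, and let $X^*$ consist of the TADs and singletons. By (A.3) and part 3 of Lemma A.1, $\mathcal L(X^*,\beta)\ge\ell^*-Cn\zeta$.

Suppose $D(X)\le c_0n/8$, and let $I$ be the central block. Apply (A.4) and (A.3) to the cells in $\langle I\rangle$. On every other cell, bound the gain over the truth by $z$. For some $\theta\in[\rho,\max_T\alpha_T]$ this gives
$$\mathcal L(X,\beta)\le\ell^*+Cn-\frac c\rho\sum_{e\in\langle I\rangle}(P_e-\theta)^2.$$

Since $|I|\ge(1-c_0/4)n$, the fraction of background pairs in $\langle I\rangle$ is at least $1-\max_Tn_T/|I|\ge c_0/2$. By Cauchy–Schwarz, the last sum is therefore at least $(c_0/2)\sum_{e\in\langle I\rangle}(P_e-\rho)^2$.

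The TADs with $|I\cap T|\ge n_T/2$ have total size at least $c_0n-4D(X)\ge c_0n/2$. Each contributes $\gtrsim\rho n_T^2H_T\ge\rho n_Th$ to this sum. Thus $\mathcal L(X,\beta)\le\ell^*+Cn-cnh$. As $\zeta=o(h)$, this contradicts optimality. $\square$

### A.4 Exact recovery near the true background

Put $\Gamma(\beta)=\log n+n^2b^2/\rho$.

**Lemma A.7.** *There are constants $C_1$ and $\delta>0$ with the following property. Let $\Gamma=\Gamma(\beta)\le\delta W$ and $K\ge K^*$. Then for every maximizer $X$ and every TAD $T$, some block $I\in X$ satisfies*
$$|I\triangle T|\le r_T:=C_1\Gamma/(n_TH_T).$$
*Moreover, $|U(X)|\gtrsim n^2$ and $\Gamma(\beta^+)\le C\log n+\Gamma/2$.*

*Proof.* We choose $C_1$ large and then $\delta$ small. For small $\delta$ we have $\beta\in\mathcal J$, $b\le\Delta_T/2$, $r_T\le c_0n_T/4$ and $r_T^2H_T\le\Gamma$ for all $T$. Say that a block as in the statement *matches* $T$.

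Starting from $X$, carve unmatched TADs one at a time. A matched TAD stays matched when another is carved, so the process ends after some number $j$ of steps. By (A.7), each step gains at least $(cC_1-C)\Gamma$, and it adds at most two non-singleton blocks.

At the end, a block $I$ that matches no TAD meets each $T$ in at most $r_T$ positions. It therefore meets at most two TADs, at its ends. Divide $\langle I\rangle$ into the pairs inside each of these TADs and the background pairs. By (A.3) and part 1 of Lemma A.1,
$$g_\beta(I)\lesssim\log n+n^2b^2/\rho+\max_Tr_T^2H_T\le2\Gamma,$$
with a constant independent of $C_1$.

At most $K^*\le K$ blocks match a TAD. Breaking at most $2j$ other blocks into singletons thus returns us to $\mathcal X_K$. The net gain is at least $j(cC_1-C')\Gamma$, where $C'$ does not depend on $C_1$. For large $C_1$, optimality forces $j=0$.

It follows that no block of $X$ has more than $(1-c_0/2)n$ positions, so $|U(X)|\gtrsim n^2$. Also $u_T\le n_Tr_T$ and $H_T^{-1/2}\le n_T/\sqrt W$, so
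$$\sum_T\Delta_Tu_T\lesssim C_1\Gamma n\sqrt{\rho/W}.$$
Part 4 of Lemma A.1 gives $\Gamma(\beta^+)\lesssim\log n+C_1^2\Gamma^2/W$. This proves the last claim for small $\delta$. $\square$

**Lemma A.8.** *Fix a constant $C_2$. With probability tending to one, for all $\beta$ with $\Gamma(\beta)\le C_2\log n$ and all $K\ge K^*$, every TAD is a block of every maximizer.*

*Proof.* Constants here may depend on $C_2$. By Lemma A.7, each $T$ has a matching block $I$ within the deterministic distance $r_T=C_1C_2\log n/(n_TH_T)$. Our assumptions give
$$r_T=o(\log n),\qquad r_T\lesssim n_T/\log n,\qquad r_T\Delta_T\lesssim\sqrt\rho,\qquad b=o(\Delta_T).$$
If $|R|\le n\log n$ and $z(R)\lesssim\log n$, then (A.1), (A.2) and $n\rho\to\infty$ give
$$|\ell_R(\beta)-\ell_R(\rho)|\le o(1)+\frac{Cb}\rho\sum_{e\in R}(P_e-\rho).\tag{A.10}$$

We show that a failure, on the event of Lemma A.1, implies one of a list of events that involve neither $\beta$ nor $K$. We bound their unconditional probabilities. Write $T=[s,s']$.

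*Step 1: the matching block lies inside $T$.* Suppose $I=[s-a,v]$ with $1\le a\le r_T$ and $v\ge s'-r_T$. The right end is treated symmetrically. Let $E$ be the set of pairs of $I$ with a position to the left of $s$. Making these $a$ positions singletons is feasible, so $\ell_E(\hat\alpha_I)\ge\ell_E(\beta)$.

The mean of $P$ on $\langle I\rangle$ is at least $\alpha_T-C\Delta_T/\log n$. By (A.2) and Assumption 2.2(c), $\hat\alpha_I$ is within $C\Delta_T/\sqrt{\log n}$ of this mean. Hence
$$\beta<\theta_T\le\hat\alpha_I,\qquad\text{where }\theta_T=\alpha_T-\Delta_T(\log n)^{-1/4}.$$
At most $a^2$ pairs of $E$ are not background pairs. Concavity of $\ell_E$ and (A.10) therefore give $\ell_E(\theta_T)-\ell_E(\rho)\ge-1$.

The variable $\exp\{(1-\lambda_T)(\ell_E(\theta_T)-\ell_E(\rho))\}$ is a product of independent factors. For a background pair, the mean of the factor is at most $\exp\{-(1-o(1))H_T\}$. Indeed, as a function of $\theta_T$ this mean equals $\exp(-H_T)$ at $\alpha_T$, and its derivative is $O(\Delta_T/\rho)$ on $[\rho,\alpha_T]$. Every other factor has mean at most $\exp(C\Delta_T)$, and $a^2\Delta_T\lesssim a$.

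Increasing $v$ adds only background pairs, so the product is a nonnegative supermartingale in $v$. By its maximal inequality, the probability that some $v\ge s'-r_T$ gives the event is at most
$$\exp\{1+Ca-(1-o(1))\,a\,n_TH_T\}.$$
The sum over $a$ and $T$ tends to zero by Assumption 2.3.

*Step 2: the influence of neighboring blocks.* We may now assume that every matching block lies inside its TAD. Suppose a block $J=[s-a,s+y-1]$ overhangs $T$ on the left, with $1\le y\le r_T$. Put
$$E_a=[s-a,s-1]\times[s,s+y-1],\qquad O_a=\langle J\rangle\setminus\langle T\rangle.$$
The block $J$ matches no TAD. It thus meets at most one other TAD $T'$, in at most $\min\{a,r_{T'}\}$ positions. So $\sum_{e\in O_a}(P_e-\rho)\le a\,r_{T'}\Delta_{T'}\lesssim a\sqrt\rho$, and
$$|\hat\alpha_J-\rho|\lesssim(|\xi(O_a)|+a\sqrt\rho+y^2)/a^2.$$
The concave function $\ell_{E_a}$ lies below its tangent at $\rho$, and it exceeds its value at $\rho$ by at most $z(E_a)$. Hence
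$$\ell_{E_a}(\hat\alpha_J)-\ell_{E_a}(\rho)\le Y_y^-:=\max_{1\le a<s}\min\{z(E_a),Z_a\},$$
where
$$Z_a=\frac{C|\xi(E_a)|\,(|\xi(O_a)|+a\sqrt\rho+y^2)}{\rho a^2}$$
and an empty maximum is zero. We claim that
$$\mathbb E\exp(\bar\lambda Y_y^-)\lesssim y^3.\tag{A.11}$$

Let $\tau=\bar\lambda^{-1/2}>1$, and consider the range $\tau^j\le a<\tau^{j+1}$. We use the peeling argument of Garivier and Cappé (2011). Suppose $z(E_a)\ge v$ and $\bar A_{E_a}>\rho$. Let $\theta>\rho$ solve $KL(\theta\|\rho)=v/(y\tau^{j+1})$; if there is no solution, the event is impossible. Then $\bar A_{E_a}\ge\theta$, so $\ell_{E_a}(\theta)-\ell_{E_a}(\rho)\ge v/\tau$. The likelihood ratio is a martingale in $a$, and the lower tail is symmetric. Thus, on this range,
$$\mathbb P\big(\max_az(E_a)\ge v\big)\le2\exp(-v/\tau).$$

On the same range, Doob's inequality gives
$$\mathbb E\max_a\xi(E_a)^2\lesssim\rho y\tau^j,\qquad\mathbb E\max_a\xi(O_a)^2\lesssim\rho y\tau^{2j}.$$
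Bounding $|\xi(E_a)|$ by $\sum_{E_a}(A_e+\rho)$ also gives $\mathbb E\max_a|\xi(E_a)|\lesssim\rho y\tau^j$. Use the last bound for the $y^2$ term of $Z_a$, and Cauchy–Schwarz for the others. This yields $\mathbb E\max_aZ_a\lesssim y^3\tau^{-j/2}$.

For $v\ge1$ it follows that
$$\mathbb P(Y_y^-\ge v)\le\sum_{j\ge0}\min\{2\exp(-v/\tau),\,Cy^3\tau^{-j/2}\}\lesssim y^3v\exp(-v/\tau).$$
Since $\bar\lambda<1/\tau$, this proves (A.11). Define $Y_y^+$ symmetrically at the right end of $T$.

*Step 3: the matching block fills $T$.* Suppose $x=|T\setminus I|\ge1$, and let $\mathcal Q$ be the partition that $X$ induces on $T$. Then $x(n_T-x)\le|R_T|\le xn_T$. Let $Y^-$ and $Y^+$ be the variables of Step 2, with $y$ equal to the sizes of the first and last parts of $\mathcal Q$. Set either variable to zero if its part is $I$.

Carving $T$ does not increase the number of non-singleton blocks. Optimality, Step 2 and (A.10) therefore imply
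$$\ell_{R_T}(\rho)-\ell_{R_T}(\alpha_T)+\sum_{Q\in\mathcal Q}z(\langle Q\rangle)+Y^-+Y^+\ge-o(xn_TH_T).$$
For fixed $\mathcal Q$, the log likelihood ratio on $R_T$, the $z$ terms, $Y^-$ and $Y^+$ depend on disjoint sets of pairs, so they are independent. Markov's inequality with exponent $\lambda_T$ bounds the probability by
$$C^{x+1}x^6\exp\{-(1-o(1))\,x\,n_TH_T\}.$$
There are at most $(x+1)2^x$ such partitions. The sum over them, over $1\le x\le r_T$ and over $T$ tends to zero by Assumption 2.3. $\square$

**Proof of Theorem 2.4.** Every $\beta^{(t)}$ with $t\ge1$ satisfies (A.5).

The trivial configuration occurs at most once. Indeed, $\mathcal L$ never decreases along the iteration, and its value at the trivial configuration does not depend on $\beta$. After that configuration, $\beta$ is the overall average. At this value the trivial configuration has $l=0$, whereas $g_\beta(\{1,2\})>0$. So the next step increases $\mathcal L$ strictly. It therefore suffices to consider a run of nontrivial steps, at the cost of doubling the iteration count.

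Let $K\ge2M$. Since $\Lambda_D/D\lesssim\zeta$, Lemmas A.4 and A.5 give $b\lesssim\sqrt{\rho\zeta/n}$ after $O(\log n)$ nontrivial steps. From then on Lemma A.6 gives $D(X^{(t)})>c_0n/8$ at every step, so
$$|\beta^{(t+1)}-\rho|\le\kappa|\beta^{(t)}-\rho|+C\sqrt{\rho\log n}/n.$$
After $O(\log n)$ further steps, $\Gamma(\beta^{(t)})\lesssim\log n$, and this bound persists. Lemma A.8 now gives (2.1).

For the last assertion, a small $\delta_0$ ensures $\Gamma(\beta^{(0)})\le\delta W$, because $\log n=o(W)$. By Lemma A.7 this inequality is preserved, and $\Gamma(\beta^{(t)})\lesssim\log n$ after $O(\log n)$ steps. Lemma A.8 applies again. $\square$

### A.5 A fixed number of domains

To lower the requirement on $K$ to $M$, we consider a noiseless continuous problem. Regard the segments as real intervals $S_1,\dots,S_M$ partitioning $[0,n]$, with excess probabilities $\Delta_j\ge0$, equal to zero for gaps. For a real interval $I$, put
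$$v_I=\sum_j\Delta_j\frac{|I\cap S_j|^2}{|I|^2},\qquad f(I)=|I|^2KL(\rho+v_I\|\beta).$$

**Lemma A.9.** *For $\rho\le\beta<1$, the supremum of $\sum_If(I)$ over finite partitions of $[0,n]$ into intervals is attained with at most $M$ parts.*

*Proof.* Call a part *pure* if it lies in one segment, and *mixed* otherwise. Merging adjacent pure parts of one segment cannot decrease the sum. We may thus restrict to at most $2M-1$ parts, and a maximizer exists by compactness. Choose one with the fewest parts. Each segment then contains at most one pure part.

*Every mixed part has $v_I\le b$.* Let $P(x,y)$ be the edge probability. With $\theta=\rho+v_I$,
$$f(I)=\iint_{I^2}\{KL(P\|\beta)-KL(P\|\theta)\}.$$
If $\theta>\beta$, the integrand is negative between different segments, and it is at most $KL(P\|\beta)$ within a segment. Splitting $I$ at the segment boundaries would then increase the sum.

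*No two mixed parts are adjacent.* Put $G(v)=KL(\rho+v\|\beta)$ and $\phi(r)=G(r^2)$. We first show that the nonincreasing function $\sqrt\phi$ is concave on $[0,\sqrt b]$.

Take $v=r^2\in(0,b)$ and $\mu$ as in Lemma A.2. Define $k=v\mu(v)$ and $y=k^{-1}\int_v^b\mu$. Since $u\mu(u)$ is increasing, $\sigma(u)=\int_v^u\mu$ is at least $k\log(u/v)$. Changing variables to $\sigma$ gives
$$G(v)=\int_v^b(u-v)\mu(u)\,du\le vk\,(\exp(y)-1-y).$$
Comparing power series shows that $(2-y)(\exp(y)-1-y)\le y^2$. As $\phi'=-2rky$ and $\phi''=2k(2-y)$, we get $2\phi\phi''\le(\phi')^2$. This is the required concavity.

For adjacent parts $I$ and $J$, Minkowski's inequality gives
$$|I\cup J|\sqrt{v_{I\cup J}}\le|I|\sqrt{v_I}+|J|\sqrt{v_J}.$$
If both are mixed, concavity and monotonicity give $\sqrt{f(I\cup J)}\ge\sqrt{f(I)}+\sqrt{f(J)}$. This is also true when $b=0$, since all three terms then vanish. Merging the two parts would contradict minimality.

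*Every mixed part contains a whole segment.* Otherwise some part has the form $I=[u-x,u+x']$, where $u$ is a segment boundary and both ends are interior to the adjoining segments. The neighbors of $I$ are pure.

Replace $(x,x')$ by $(\sigma x,\sigma x')$, letting $\sigma$ range from zero until a neighbor vanishes. The term $f(I)$ becomes $\sigma^2f(I)$. Each neighbor contributes a nonnegative multiple of the square of an affine function of $\sigma$. The sum is thus convex in $\sigma$ and has a maximum at the interior point $\sigma=1$, so it is constant. Taking $\sigma=0$ contradicts minimality.

Assign to each pure part the segment containing it, and to each mixed part a segment that it contains. This assignment is injective. $\square$

**Proof of Theorem 2.5.** Assumptions 2.2 and 2.3 hold, with $\rho\asymp H_T\asymp1$, $W\asymp n^2$ and $M\ge2$. We first show that $\Phi=o(nD)$ in Lemma A.4. By Lemma A.5 we may assume $M\le K<2M$. We need only consider a carving $X^V$ with $K+1\ge3$ non-singleton blocks.

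At most one of these blocks is $V$, and at most one other comes from the central block of $X$. A third therefore has at most $D$ positions. Breaking it into singletons costs $O(D^2)$ and restores feasibility. Hence $\Phi\lesssim D^2$.

Next, by part 1 of Lemma A.1, $g_\beta(I)=f(I)/2+o(n^2)$ uniformly in $I$ and in $\beta$ satisfying (A.5). Here $f$ is evaluated at $\max\{\beta,\rho\}$. Apply Lemma A.9 and round the endpoints to integers. Since $K$ is bounded, this gives
$$l(X^V,\beta)\le\max_{X'\in\mathcal X_M}l(X',\beta)+o(n^2).$$
So $\Phi=o(n^2)$. The geometric mean of the two bounds is $o(nD)$.

Lemma A.4 now reads $|\beta^+-\rho|\le\kappa b+o(1)$. The trivial configuration occurs at most once. For any fixed $\delta'>0$, we therefore reach $b\le\delta'$ in a bounded number of steps.

For small $\delta'$, Lemma A.7 gives each $T$ a block $I$ with $x=|I\triangle T|\lesssim\delta'^2n$. Suppose $x\ge1$. Carve $T$ and break $I\setminus T$ into singletons. The result is feasible. The carving separates $O(nx)$ new pairs, and the breaking costs $O(x^2)$. By (A.7), the gain is at least
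$$c\,nx-C(\log n+\delta'^2nx+x^2),$$
which is positive for small $\delta'$. This contradicts optimality, so every TAD is a block.

Now $u_T=0$ for all $T$ and $|U(X)|\gtrsim n^2$. Part 4 of Lemma A.1 gives the bound on $\beta$ in (2.1). In particular $b\le\delta'$ again, and the argument repeats at every later step. $\square$

### A.6 The lower bound and pruning

**Proof of Proposition 2.6.** We use the classical tilting argument for the testing exponent of Chernoff (1952). Put the uniform prior on the $2^{K^*}$ models. The $k$th choice affects only the $m_k=n_k^*-1$ pairs joining the first position of $T_k$ to the rest of $T_k$. These sets of pairs are disjoint.

The best average success probability is therefore $\prod_k(1-\pi_k)\le\exp(-\sum_k\pi_k)$. Here $\pi_k=\frac12\sum\min\{Q_0,Q_1\}$, where $Q_0$ and $Q_1$ are the mass functions of $m_k$ independent Bernoulli variables with means $\rho$ and $\alpha_k^*$.

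Let $\lambda=\lambda_{T_k}$, $Q=Q_0^\lambda Q_1^{1-\lambda}\exp(m_kH_k)$ and $Z=\log(Q_1/Q_0)$. Under the probability $Q$, the variable $Z$ has mean zero by optimality of $\lambda$, and variance $O(m_kH_k)$ by (A.1). Since $\min\{Q_0,Q_1\}\ge Q\exp(-m_kH_k-|Z|)$, Jensen's inequality gives
$$\pi_k\ge\tfrac12\exp\big(-m_kH_k-C\sqrt{m_kH_k}\big)\ge c\exp\{-(1+\varepsilon)n_k^*H_k\}.\qquad\square$$

**Proof of Corollary 2.7.** Under (2.1), every block other than a TAD lies in a gap. By (A.3) and part 1 of Lemma A.1, such a block has $g_{\beta^{(t)}}(I)\lesssim\log n$, whereas
$$g_{\beta^{(t)}}(T)\ge c\,n_T^2H_T-C\log n\gtrsim(\log n)^2.$$
So pruning retains exactly the TADs. On this event, $\tilde\beta$ equals the average of the $N_0$ background variables. Since $N_0\rho(1-\rho)\to\infty$, the binomial central limit theorem applies. $\square$
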